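# Case-Based Optimization with Similar Acts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A case-based decision maker repeatedly chooses from a compact metric space of acts, judging each act by the past payoffs of similar acts. Gilboa and Schmeidler conjectured that aspiration-level adjustment would lead her to maximize expected utility. For continuous, symmetric, nondegenerate similarity functions, we show that an ambitious adjustment rule can achieve this, robustly to certain vanishing errors of choice, if and only if every most diverse distribution of acts has full support. A single rule, which uses only past payoffs, then succeeds. The condition holds for strictly convex decreasing similarity on an interval and for exponential city-block similarity on a box. By contrast, on a convex body of dimension two or more, if similarity decreases with Euclidean distance and satisfies a mild regularity condition, every adjustment rule fails in some environment. *Journal of Economic Literature* Classification Numbers: C61, D81, D83.

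## 1. INTRODUCTION

Case-based decision theory (CBDT) describes a decision maker who has no model of her environment. She adds up the past results of each act, measured against an aspiration level, and chooses the act with the highest total. Gilboa and Schmeidler (1996) proved that, with finitely many unrelated acts, a suitably adjusted aspiration level makes her an expected-utility maximizer in the long run.

Prices, quantities, and locations are not unrelated acts. Experience with one of them affects the evaluation of its neighbors, and reasoning of this kind is what CBDT is meant to capture. Gilboa and Schmeidler (1996, subsection 4.3) conjectured that their conclusion extends to a metric space of acts, given continuous utility and a similarity function that decreases with distance. At issue is whether satisficing still leads to optimization once the decision maker actually draws analogies.

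This paper identifies the property of the similarity function on which the answer depends. Call a distribution of acts *most diverse* if it minimizes the expected similarity of two independent draws. Call the similarity function *inclusive* if every most diverse distribution has full support.

Our first result concerns continuous, symmetric similarity functions that satisfy an invertibility condition. If such a function is inclusive, one explicit adjustment rule yields optimal choice with probability 1, whenever expected payoffs are continuous and variances are bounded. The rule need not be told what the acts or the similarity function are. Conversely, if the function is not inclusive, no "ambitious" rule guarantees optimal choice in a way that survives vanishing errors in maximization. Ambition is a weak requirement here, and the rules of Gilboa and Schmeidler meet it.

Our second result concerns Euclidean space, and needs neither errors nor any restriction on the rule. Let the acts form a convex body of dimension two or more, and let similarity be a strictly decreasing, sufficiently regular function of distance. Then *no* method of adjusting the aspiration level and breaking ties is optimal in all environments, even deterministic ones. Thus the conjecture is false in its most natural multidimensional setting, and a better rule cannot repair it.

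Our third result shows that the dimension alone is not to blame. Strictly convex decreasing similarity on an interval is inclusive, and so are products of such functions. Consider a seller who sets two prices, each in an interval, and whose similarity decays exponentially with distance, as in Shepard (1987). She can learn to optimize if she measures distance by adding up the two price differences. She cannot if she uses Euclidean distance.

For intuition, fix the aspiration level. Having chosen an act, the decision maker keeps it as long as its payoffs since that choice leave her with a surplus. Every completed trial is therefore a net disappointment, however noisy the payoffs. She then moves to the act least similar to her accumulated disappointments. This is a greedy method of maximizing diversity, and it spreads the disappointments like a most diverse distribution. If that distribution has full support, she cannot keep being disappointed while some region of acts would satisfy her. Otherwise she may reject a whole region on the evidence of its neighbors. The main difficulty in the positive result is that the aspiration level must move, and each move re-evaluates the entire memory.

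The closest earlier work is Guerdjikova (2008). She showed that the Gilboa–Schmeidler rule generally fails under act similarity, and that concave similarity leads to corner acts. She also restored optimality by modifying the rule and introducing convexity: a sufficiently convex similarity function approximates optimal behavior to any given precision. We obtain a necessary and sufficient condition on arbitrary compact spaces, exact optimality for every fixed strictly convex decreasing similarity on an interval, and an impossibility theorem that covers all rules. Bandit algorithms for continua of arms (e.g., Agrawal, 1995) address a different question, since they may select acts freely. Here the only instrument is the aspiration level.

Section 2 recalls the two theories that we combine. Section 3 states the model and the results, and Section 4 discusses their scope. The proofs are in the Appendix.

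## 2. BACKGROUND

2.1. *Act Similarity.* CBDT was introduced by Gilboa and Schmeidler (1995), and its version with similarity between acts was axiomatized in Gilboa and Schmeidler (1997). Suppose that the same problem recurs, and that acts $a_1,\dots,a_{t-1}$ have yielded payoffs $x_1,\dots,x_{t-1}$. Given a similarity function $s$ and a current aspiration level $H_t$, an act $a$ is evaluated by

$$U_t(a)=\sum_{\tau<t}s(a,a_\tau)(x_\tau-H_t).$$

Throughout, the set of acts $A$ is a compact metric space with at least two points. The function $s:A\times A\to[0,1]$ is continuous and symmetric, and $s(a,b)=1$ if and only if $a=b$.

2.2. *Diversity.* For a finite signed measure $m$ on $A$, put

$$P_m(a)=\int s(a,b)\,dm(b),\qquad I(m)=\int P_m\,dm .$$

A probability measure $\nu$ is *most diverse* if it minimizes $I$ among probability measures. Such measures exist by compactness, and the minimum $\kappa$ lies in $(0,1)$. Shifting a little mass to $a$ shows that $P_\nu(a)\ge\kappa$. Since $\int P_\nu\,d\nu=\kappa$, we have

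$$P_\nu\ge\kappa\ \text{ on }A,\qquad P_\nu=\kappa\ \text{ on }\operatorname{supp}\nu. \tag{1}$$

These are the equilibrium measures of potential theory. Their interpretation in terms of diversity is developed by Leinster and Roff (2021), who note that the support need not be full. For $s(a,b)=e^{-|a-b|}$ on Euclidean balls of dimension at least two, Dajani (2026) shows that the support omits an annulus next to the boundary.

## 3. MODEL AND RESULTS

An *environment* is a measurable family $(F_a)_{a\in A}$ of payoff distributions with uniformly bounded variances and a continuous mean $\mu(a)$. Write $\mu^*=\max\mu$. Conditional on the past and on $a_t$, the payoff $x_t$ has distribution $F_{a_t}$.

An *adjustment rule* specifies $H_1$, and each later $H_t$ as a measurable function of past acts and payoffs. A *maximizer* chooses $a_t\in\arg\max U_t$ in every period. Her tie-breaking procedure may depend measurably on the history and on independent random devices. A rule is *optimal* if, for every environment and every maximizer, with probability 1,

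$$\frac1t\sum_{\tau\le t}\mu(a_\tau)\longrightarrow\mu^*. \tag{2}$$

Equivalently, every neighborhood of $\arg\max\mu$ is chosen with limit frequency 1.

We will also allow small errors. Define the cumulative disappointment by $Q_0=0$ and

$$Q_t=\sum_{\tau\le t}(H_\tau-x_\tau),$$

and call $t\geq 0$ a *record* if $Q_t=\max_{0\le\tau\le t}Q_\tau$. An *almost maximizer* has a deterministic sequence of tolerances $\varepsilon_t\in[0,1]$ with $\varepsilon_t\to0$. She maximizes $U_t$, with the following exception. If $t-1$ is a record, she may *slip* in period $t$, that is, choose an act with

$$U_t(a_t)<0\quad\text{and}\quad \max U_t-U_t(a_t)\le\varepsilon_t|U_t(a_t)| .$$

She then keeps this act through the first period $\tau\ge t$ that is a record or has $H_{\tau+1}\ne H_\tau$.

A rule is *robustly optimal* if (2) holds with probability 1 for every environment and every almost maximizer. In particular, a robustly optimal rule is optimal.

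A rule is *ambitious* if there is a number $x$ such that $H_t>x$ for all $t$ along every history in which all payoffs equal $x$. Both rules of Gilboa and Schmeidler (1996) have this property, for any $x<H_1$.

We now define our rule. Let $h_t=1/k$ if $t=2^k$ for some $k\ge1$, and $h_t=0$ otherwise. Put $g_t=\sum_{\tau\le t}\tau\sqrt{h_\tau}$. Let $\bar H_t$ and $\bar x_t$ be the averages of the first $t$ aspiration levels and payoffs. For any $H_1\in\mathbb R$ and $\alpha\in(0,1)$, set

$$H_{t+1}=\min\Big\{H_t+h_t,\ \ \alpha\bar H_t+(1-\alpha)\bar x_t+\frac{g_t}{t}\Big\}. \tag{3}$$

The first term raises the aspiration level at a sparse set of periods. The second expresses realism: the level may exceed an average of past aspirations and past performance only by a margin of order $(\log t)^{-1/2}$.

Finally, $s$ is *inclusive* if every most diverse distribution has support $A$. It is *nondegenerate* if $P_m\equiv0$ implies $m=0$ for finite signed measures $m$. For finite $A$, this means that the similarity matrix is invertible.

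**THEOREM 1.** *Let $s$ be nondegenerate. The following are equivalent:*

(i) *$s$ is inclusive;*

(ii) *rule (3) is robustly optimal for every $H_1\in\mathbb R$ and $\alpha\in(0,1)$;*

(iii) *some ambitious rule is robustly optimal.*

The next result applies to exact maximizers and to all rules. We write $|\cdot|$ for the Euclidean norm.

**THEOREM 2.** *Let $A\subset\mathbb R^d$ be compact and equal to the closure of its interior. Let $s(a,b)=\varphi(|a-b|)$, where $\varphi$ is twice continuously differentiable on $(0,\infty)$, $\varphi'<0$ there, and*

$$\limsup_{r\downarrow0}\frac{r\varphi''(r)}{|\varphi'(r)|}<d-1. \tag{4}$$

*Then for every adjustment rule and every tie-breaking procedure there is an environment, with deterministic Lipschitz payoffs, in which (2) fails with positive probability.*

For $\varphi(r)=\exp(-\lambda r^q)$ and for $\varphi(r)=(1+\lambda r^q)^{-\beta}$, with positive parameters, the left side of (4) equals $1-q$. Hence all these functions are covered when $d\ge2$.

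The last theorem tests inclusiveness in other geometries. A *convex body* is a compact convex set with nonempty interior.

**THEOREM 3.** (i) *Let $A=\prod_{i=1}^d[0,l_i]$ with $l_i>0$, and let $s(a,b)=\prod_i\varphi_i(|a^i-b^i|)$. Suppose that each $\varphi_i:[0,l_i]\to[0,1]$ is continuous, strictly decreasing, and strictly convex, with $\varphi_i(0)=1$. Then $s$ is nondegenerate and inclusive.*

(ii) *Let $A$ be a convex body in $\mathbb R^d$, $d\ge2$, and let $s(a,b)=\varphi(\|a-b\|)$. Suppose that the norm is strictly convex and differentiable away from $0$, and that $\varphi$ is continuously differentiable on $[0,\infty)$ with $\varphi'<0$ on $(0,\infty)$. Then $s$ is not inclusive.*

Since $\exp(-\lambda r^q)$ is strictly convex for $q\le1$, the three theorems give the following.

**COROLLARY.** *Let $\lambda,q>0$ and $1\le p<\infty$.*

(a) *For $s(a,b)=\exp(-\lambda|a-b|^q)$ on a convex body in $\mathbb R^d$, an optimal rule exists if and only if $d=1$ and $q\le1$.*

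(b) *For $s(a,b)=\exp(-\lambda\|a-b\|_p)$ on a box $\prod_{i=1}^d[0,l_i]$ of dimension $d\ge2$, a robustly optimal ambitious rule exists if and only if $p=1$.*

## 4. DISCUSSION

4.1. Let $A$ be finite, with similarity matrix $S$. Then inclusiveness implies nondegeneracy. Indeed, if $Sm=0$, then $\kappa\, m(A)=\nu^{\top}Sm=0$. If $m\ne0$, one could therefore move from $\nu$ in the direction $m$ to a most diverse distribution with smaller support. The implication (iii)⇒(i) does not use nondegeneracy, so Theorem 1 holds for finite $A$ without that assumption. By Claim 1 of the Appendix, inclusiveness here means that $S$ is positive definite and $S^{-1}\mathbf 1$ is strictly positive. The setting of Gilboa and Schmeidler (1996) is that of the identity matrix.

4.2. Slips are often unnecessary for the negative part of Theorem 1. Suppose that $s$ is positive semidefinite and that $P_\nu$ is not constant for some most diverse $\nu$. Then no ambitious rule is optimal.

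To see this, write $s(a,b)=\langle\chi(a),\chi(b)\rangle$ in a Hilbert space. Fix a deterministic tie-breaking procedure and follow the history in which all payoffs equal $x$. There $a_{t+1}$ minimizes $P_{f_t}$, where $f_t$ is the empirical distribution of $a_1,\dots,a_t$. With $e=\int\chi\,d\nu$ and $W_t=\sum_{\tau\le t}(\chi(a_\tau)-e)$,

$$\langle W_t,\chi(a_{t+1})-e\rangle=t\Big[\min P_{f_t}-\int P_{f_t}\,d\nu\Big]-t\big[P_\nu(a_{t+1})-\kappa\big]\le0 .$$

Thus $\|W_t\|^2\le4t$, and $P_{f_t}\to P_\nu$ uniformly. For small $c>0$, the nonempty open set $O=\{P_\nu>\kappa+c\}$ is therefore visited finitely often. Now let each act $a$ pay $x$ or $x+\operatorname{dist}(a,A\setminus O)$ with equal probabilities. The history above has positive probability, and (2) fails on it.

4.3. The boundary is essential in Theorem 2. On a sphere, Gaussian similarity is strictly positive definite, and $P_\nu$ is constant for the uniform distribution $\nu$. Hence $s$ is nondegenerate and inclusive, and rule (3) is optimal. On the ball that the sphere encloses, no rule is optimal for the same similarity function.

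4.4. Rule (3) differs from the original one in that its upward steps shrink and it uses overall average performance. We do not claim that the original rule succeeds for all inclusive similarity functions, and we give no rate of convergence. We also leave open whether inclusiveness suffices for degenerate $s$ on infinite spaces, and what rules that are not ambitious can achieve outside the setting of Theorem 2.

## APPENDIX: PROOFS

### 1. Proof of Theorem 1

Rule (3) is ambitious: if all payoffs equal some $x<H_1$, then $H_t>x$ by induction. Thus (ii) implies (iii).

To prove that (iii) implies (i), suppose that a most diverse $\nu$ has support $B\ne A$. Take an ambitious rule, with its number $x$, and let each act $a$ pay $x+\operatorname{dist}(a,B)$ with certainty. Choose a sequence $a_t\in B$ whose empirical distributions $f_t$ converge weakly to $\nu$. (Almost every independent sample from $\nu$ will do.)

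Along this sequence all payoffs equal $x$, every period is a record, and

$$U_{t+1}=-t(H_{t+1}-x)P_{f_t}.$$

By equicontinuity, $P_{f_t}\to P_\nu$ uniformly. Hence (1) gives $\min P_{f_t}/P_{f_t}(a_{t+1})\to1$. The sequence is therefore that of an almost maximizer, and it violates (2).

It remains to prove that (i) implies (ii). We represent memory by a vector in a Hilbert space. Claim 4 shows that this vector stays small, apart from a surplus attached to the current act. Its basic inequality is of the kind used in approachability (Blackwell, 1956) and in kernel herding (Chen, Welling, and Smola, 2010). Here it must also accommodate payoffs on both sides of a moving aspiration level. Claim 5 deduces that little disappointment can accumulate while the level is below $\mu^*$. Claim 6 concludes that the level converges to $\mu^*$.

Put $\theta=1-\alpha$ and fix a most diverse $\nu$. By (1) and inclusiveness, $P_\nu\equiv\kappa$. The first claim is known (see Bilyk, Matzke, and Vlasiuk, 2021).

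**CLAIM 1.** *There is a continuous map $\psi$ from $A$ to the unit sphere of a Hilbert space such that*

$$s(a,b)=\kappa+(1-\kappa)\langle\psi(a),\psi(b)\rangle\quad\text{and}\quad\int\psi\,d\nu=0 .$$

*Proof.* Let $f$ be bounded and measurable, with $\nu$-mean $\bar f$. For small $c$, the measure $(1+c(f-\bar f))\nu$ is a probability, and its $I$-value is

$$\kappa+c^2\iint(s(a,b)-\kappa)f(a)f(b)\,d\nu(a)\,d\nu(b).$$

The double integral is thus nonnegative. Since $\nu$ has full support, every finitely supported signed measure is a weak limit of measures $f\nu$. So $(s-\kappa)/(1-\kappa)$ is a continuous positive semidefinite kernel with unit diagonal, which gives $\psi$. Finally, $(1-\kappa)\|\int\psi\,d\nu\|^2=I(\nu)-\kappa=0$.

**CLAIM 2.** *For every nonempty open $O\subseteq A$ there is $C$ such that all finite nonnegative measures $m,n$ with $n(A)\le\theta m(A)$ satisfy*

$$m(A)\le C\Big(\Big\|\int\psi\,d(m-n)\Big\|+m(O)\Big).$$

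*Proof.* Otherwise, normalizing and taking weak limits, we obtain $m,n$ with $m(A)=1$, $n(A)\le\theta$, $m(O)=0$, and $\int\psi\,d(m-n)=0$. The signed measure $\eta=m-n-(1-n(A))\nu$ has total mass zero and $\int\psi\,d\eta=0$. Hence $P_\eta\equiv0$, and nondegeneracy gives $\eta=0$. Then $m(O)\ge(1-\theta)\nu(O)>0$, a contradiction.

We next dispose of the randomness. Let $\xi_t=x_t-\mu(a_t)$. For a Borel set $O$, the series $\sum t^{-3/4}1_O(a_t)\xi_t$ is an $L^2$-bounded martingale. Also, $\sum t^{-3/2}\xi_t^2$ has finite expectation. Since $g_t$ is of order $t/\sqrt{\log t}$, Kronecker's lemma gives, almost surely,

$$\sum_{\tau\le t}1_O(a_\tau)\xi_\tau=o(g_t),\qquad\sum_{\tau\le t}\xi_\tau^2=o(g_t^2). \tag{5}$$

Fix a path on which (5) holds for $O=A$ and for all the sets $O_\zeta=\{\mu>\mu^*-\zeta\}$ with rational $\zeta>0$. All constants and limits below refer to this path.

By induction, $H_t\ge\min\{H_1,\inf_\tau\bar x_\tau\}>-\infty$. For any $c>\mu^*$ and all large $t$, (3) and (5) give $H_{t+1}\le\alpha\bar H_t+\theta c$, and so

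$$\bar H_{t+1}-c\le\Big(1-\frac{\theta}{t+1}\Big)(\bar H_t-c).$$

It follows that $\limsup\bar H_t\le\mu^*$. Hence $H_t$ is bounded and $\limsup H_t\le\mu^*$.

Define

$$y_t=x_t-H_t,\qquad\Lambda_t=\max_{0\le\tau\le t}Q_\tau,\qquad w_t=\Lambda_t-\Lambda_{t-1},\qquad R_t=\Lambda_t-Q_t .$$

Thus $R_t\ge0$ is the surplus accumulated since the last record, and $R_t=R_{t-1}+y_t+w_t$. If $w_t>0$, then $t$ is a record and $R_{t-1}+w_t=|y_t|$. By (5) and the boundedness of $H_t$,

$$\Lambda_t=O(t),\qquad\sum_{\tau\le t}y_\tau^2=o(g_t^2). \tag{6}$$

To keep track of the adjustments, define $v_t\ge0$ by $H_{t+1}=H_t+h_t-v_t/t$, and put

$$V_t=\sum_{\tau\le t}v_\tau,\qquad\Gamma_t=\sum_{\tau\le t}\tau h_\tau,\qquad G_t=g_t-\Gamma_t .$$

Note that $G_t$ is nondecreasing, $G_0=0$, and $\Gamma_t=o(g_t)$. Summation by parts gives

$$tH_{t+1}-\sum_{\tau\le t}H_\tau=\Gamma_t-V_t. \tag{7}$$

**CLAIM 3.** *If $v_t>0$, then $t$ is a record, $v_t\le\theta w_t$, and $\Lambda_t-\Lambda_u>G_t-G_u$ for all $u<t$.*

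*Proof.* By (7), rule (3) reads $V_t=\max\{V_{t-1},\theta Q_t-G_t\}$. Since $V$ and $G$ are nondecreasing, $V_u\ge\theta\Lambda_u-G_u$ for all $u$. If $v_t>0$, then $V_t=\theta Q_t-G_t$, so that $Q_t=\Lambda_t$. For $u<t$ we obtain

$$0<V_t-V_u\le\theta(\Lambda_t-\Lambda_u)-(G_t-G_u),$$

which yields the remaining assertions.

Now let

$$Y_t=\sum_{\tau\le t}(x_\tau-H_{t+1})\psi(a_\tau),\qquad Z_t=Y_t-R_t\psi(a_{t+1}).$$

By Claim 1 and (7),

$$U_{t+1}(a)=(1-\kappa)\langle Y_t,\psi(a)\rangle-\kappa(Q_t+\Gamma_t-V_t). \tag{8}$$

Put $\bar\psi_t=\int\psi\,df_t$ and $\Delta_t=v_t\bar\psi_t-w_t\psi(a_t)$. Since $Y_t-Y_{t-1}=y_t\psi(a_t)+(v_t-th_t)\bar\psi_t$, we have

$$Y_t-R_t\psi(a_t)=Z_{t-1}+\Delta_t-th_t\bar\psi_t. \tag{9}$$

**CLAIM 4.** $\|Z_t\|=o(g_t+\Lambda_t)$.

*Proof.* Let $M_t=\max_a\langle Y_{t-1},\psi(a)\rangle$. This is nonnegative because $\int\psi\,d\nu=0$. Let $\ell_t=M_t-\langle Y_{t-1},\psi(a_t)\rangle$, which vanishes when $a_t$ maximizes $U_t$.

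We first bound $\ell_t$. By (8), $\max U_u\ge-(\Lambda_u+g_u)$. At a slip in a period $u$ with $\varepsilon_u\le1/2$, we have $\max U_u<0$ and $|U_u(a_u)|\le2|\max U_u|$. Hence

$$(1-\kappa)\ell_u\le2\varepsilon_u(\Lambda_u+g_u).$$

While the act is kept after a slip, $U_t=U_u+R_{t-1}s(\cdot,a_u)$, so that $\ell_t\le\ell_u$. Consequently,

$$\max_{\tau\le t}\ell_\tau=o(g_t+\Lambda_t). \tag{10}$$

Next, $\|Z_t\|\le\|Y_t-R_t\psi(a_t)\|$. This is trivial if $R_t=0$ or $a_{t+1}=a_t$. In every other case $a_{t+1}$ maximizes $\langle Y_t,\psi(\cdot)\rangle$, and the inequality holds because all the vectors $\psi(a)$ have unit length.

Since $0\le v_t\le w_t$, we have $\|\Delta_t\|\le2w_t$ and

$$\langle Y_{t-1},\Delta_t\rangle\le v_tM_t-w_t(M_t-\ell_t)\le w_t\ell_t .$$

Therefore

$$\begin{aligned}\|Z_{t-1}+\Delta_t\|^2&\le\|Z_{t-1}\|^2+2w_t\ell_t+4R_{t-1}w_t+4w_t^2\\&\le\|Z_{t-1}\|^2+2w_t\ell_t+4y_t^2 .\end{aligned}$$

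Using (9) and $Z_0=0$, we obtain by induction

$$\|Z_t\|\le\Gamma_t+\Big(\sum_{\tau\le t}(2w_\tau\ell_\tau+4y_\tau^2)\Big)^{1/2}.$$

As $\sum_{\tau\le t}w_\tau=\Lambda_t$, the claim follows from (6) and (10).

Fix a rational $\zeta>0$. Call an interval of periods *low* if $H_t\le\mu^*-\zeta$ throughout it. Let $B_k=\{2^k,\dots,2^{k+1}-1\}$.

**CLAIM 5.** *Let $\delta>0$. For all large $k$ and every low interval $J\subseteq B_k$, with last period $t$,*

$$\sum_{\tau\in J}w_\tau\le\delta(g_t+\Lambda_t).$$

*Proof.* If $J$ contains no record, the sum is zero. Otherwise let $u$ and $u'$ be its first and last records. By (6), $w_u\le|y_u|=o(g_t)$. It remains to bound the total mass of

$$m=\sum_{u<\tau\le u'}w_\tau\,\delta_{a_\tau},$$

where $\delta_a$ denotes the unit mass at $a$.

Let $i<j$ be consecutive records in $J$. For $i<\tau<j$ we have $h_\tau=0$, and $v_\tau=0$ by Claim 3. Thus $H_{i+1}=\dots=H_j$.

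We also have $a_{i+1}=\dots=a_j$. If period $i+1$ is a slip, this holds by definition. If it is not, then $a_{i+1}$ maximizes $U_{i+1}$. Inductively, for $i<\tau<j$,

$$U_{\tau+1}=U_{i+1}+R_\tau\,s(\cdot,a_{i+1})\quad\text{with }R_\tau>0,$$

and $a_{i+1}$ is the unique maximizer of this function.

Two conclusions follow. First, $w_j=Q_j-Q_i$ is the total disappointment from the single act used in periods $i+1,\dots,j$. Since $J$ is low, (5) gives

$$m(O_\zeta)=\sum_{u<\tau\le u'}1_{O_\zeta}(a_\tau)(H_\tau-x_\tau)\le-\sum_{u<\tau\le u'}1_{O_\zeta}(a_\tau)\xi_\tau=o(g_t).$$

Second, for $u<\tau\le u'$ we have $h_\tau=0$, and either $R_\tau=0$ or $a_{\tau+1}=a_\tau$. So (9) becomes $Z_\tau=Z_{\tau-1}+\Delta_\tau$. With $n=\sum_{u<\tau\le u'}v_\tau f_\tau$, this gives

$$\int\psi\,d(m-n)=Z_u-Z_{u'} .$$

By Claim 3, $n(A)\le\theta m(A)$. Claims 2 and 4 now yield $m(A)=o(g_t+\Lambda_t)$. All these estimates are uniform over $J\subseteq B_k$ as $k\to\infty$.

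**CLAIM 6.** $\liminf H_t\ge\mu^*-\zeta$.

*Proof.* Let $0<\delta\le1/8$. We show that every low interval $J$, finite or infinite, that starts late enough satisfies

$$\sum_{t\in J}\frac{v_t}{t}\le C\delta, \tag{11}$$

where $C$ depends on neither $J$ nor $\delta$.

On $B_k$, the sequence $g_t$ has a constant value $\gamma_k\sim2^{k+1}/\sqrt k$. For large $k$, therefore,

$$\gamma_{k-1}\le\tfrac34\gamma_k,\qquad G_{2^k}-G_{2^k-1}=2^k(k^{-1/2}-k^{-1})\ge\tfrac13\gamma_k .$$

Let $J$ start at $t_0\in B_{k_0}$. For each $k$ such that $J\cap B_k$ is nonempty, let $L_k$ be the value of $\Lambda$ in its last period. Put $L_{k_0-1}=\Lambda_{t_0-1}$. Claims 5 and 3 give

$$L_k-L_{k-1}\le\delta(\gamma_k+L_k),\qquad\sum_{t\in J\cap B_k}\frac{v_t}{t}\le2^{-k}(L_k-L_{k-1}).$$

Consider $k>k_0$. If $L_k\le\gamma_k$, then $L_k-L_{k-1}<\gamma_k/3$. Claim 3, with $u=2^k-1$, then shows that $v_t=0$ on $J\cap B_k$.

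If $L_k>\gamma_k$, then $L_k-L_{k-1}\le2\delta L_k$, so that $L_{k-1}\ge\frac34L_k>\gamma_{k-1}$. Repeating this argument down to $k_0$ gives $L_k\le(4/3)^{k-k_0}L_{k_0}$. Altogether,

$$\sum_{t\in J}\frac{v_t}{t}\le\delta\,\frac{\gamma_{k_0}+L_{k_0}}{2^{k_0}}+2\delta\,\frac{L_{k_0}}{2^{k_0}}\sum_{j\ge1}\Big(\frac23\Big)^j .$$

Since $g_t+\Lambda_t=O(t)$, this proves (11).

As $\sum h_t=\infty$, (11) rules out an infinite low interval. Thus every sufficiently late period with $H_t\le\mu^*-\zeta$ belongs to a maximal low interval that starts at a late period $t_0$. We have $H_{t_0-1}>\mu^*-\zeta$ and $v_{t_0-1}\le|y_{t_0-1}|=o(t_0)$. By (11), $H_t\ge\mu^*-\zeta-C\delta-o(1)$ throughout that interval. Letting $\delta\to0$ proves the claim.

Since $\zeta$ was arbitrary, $H_t\to\mu^*$, and hence $\bar H_t\to\mu^*$. By (3),

$$\theta\bar x_t\ge H_{t+1}-\alpha\bar H_t-g_t/t\longrightarrow\theta\mu^* .$$

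Together with (5) for $O=A$, this gives (2). ∎

### 2. Proof of Theorem 2

We first find an open set of acts that a decision maker never chooses when her memory consists of disappointments. We then construct an environment in which lowering the aspiration level does not bring her to explore that set either.

Claim 1 uses first- and second-order conditions, as Dajani (2026) does for the most diverse distribution of the exponential kernel on a ball. Here the conclusion must hold for all memories at once. Claim 2 is a reflection argument in the spirit of the method of moving planes.

**CLAIM 1.** *There is a nonempty open set $N\subseteq\operatorname{int}A$ that contains no minimizer over $A$ of $P_m$, for any finitely supported probability $m$ on $A$.*

*Proof.* Let $z$ be a point of $A$ with maximal Euclidean norm. Then

$$\langle z-b,z\rangle\ge\tfrac12|z-b|^2>0\qquad\text{for }b\in A\setminus\{z\}. \tag{12}$$

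If the claim is false, there are interior points $z_j\to z$ and finitely supported probabilities $m_j$ such that $z_j$ minimizes $P_{m_j}$.

The function $s(\cdot,z_j)$ has a strict maximum at $z_j$. Hence $m_j\ne\delta_{z_j}$, and $z_j$ remains a minimizer if we delete any atom at $z_j$ and renormalize. We may therefore assume that $P_{m_j}$ is twice differentiable at $z_j$. Its gradient there is zero and its Laplacian is nonnegative. Writing $r=|z_j-b|$, we get

$$\int\frac{|\varphi'(r)|}{r}\langle z_j-b,z\rangle\,dm_j(b)=0,\qquad\int\Big[\varphi''(r)-(d-1)\frac{|\varphi'(r)|}{r}\Big]dm_j(b)\ge0. \tag{13}$$

By (4), there are $\beta,C_0>0$ such that the bracket is at most $C_0-\beta|\varphi'(r)|/r$ for $0<r\le\operatorname{diam}A$. Thus $\int|\varphi'(r)|r^{-1}\,dm_j\le C$, where $C=C_0/\beta$. In particular, for every $\rho>0$,

$$\int_{r<\rho}|\varphi'(r)|\,dm_j\le C\rho .$$

Pass to a subsequence along which $m_j$ converges weakly to some $m$. Let $\chi_\rho:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,\rho/2]$ and to $1$ on $[\rho,\infty)$. Inserting $\chi_\rho(r)$ in the first integral of (13) changes it by at most $C\rho|z|$. It also makes the integrand jointly continuous in $(z_j,b)$. In the limit,

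$$\int\chi_\rho(|z-b|)\frac{|\varphi'(|z-b|)|}{|z-b|}\langle z-b,z\rangle\,dm(b)\le C\rho|z| .$$

Let $\rho\to0$. By (12) and Fatou's lemma, $m=\delta_z$. But then the inequalities $P_{m_j}(z_j)\le P_{m_j}(a)$ give $1\le s(a,z)$ for all $a\in A$, a contradiction.

Take two distinct points of $N$. Choose orthonormal coordinates in which they are $-\rho e_1$ and $\rho e_1$, with $\rho>0$. Choose $c\in(0,\rho/2)$ such that the closed balls of radius $3c$ about both points lie in $N$. Let $O$ be the open ball of radius $c$ about $-\rho e_1$. Consider the deterministic environment

$$\mu_0(b)=\min\{b^1,0\},$$

where $b^1$ is the first coordinate of $b$. Its maximal payoff is $0$.

**CLAIM 2.** *In the environment $\mu_0$, on any path of a maximizer that satisfies (2), the set $O$ is visited finitely often, whatever the aspiration levels.*

*Proof.* For $a\in O$ and $H\in[-c,0)$, let $a^H$ be the reflection of $a$ in the hyperplane $\{b^1=H\}$. It lies within $3c$ of $\rho e_1$, and hence in $A$. We have $a^1<H$ and

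$$|a-b|^2-|a^H-b|^2=4(H-a^1)(b^1-H).$$

So $s(a^H,b)-s(a,b)$ has the sign of $b^1-H$.

Suppose that $O$ has been visited before period $t$. We show that $a_t\notin O$ if $t$ is large.

*Case 1: $H_t\ge0$.* All the numbers $H_t-\mu_0(a_\tau)$ are nonnegative, and the one from the earlier visit is positive. Thus $U_t$ is a negative multiple of $P_m$ for a finitely supported probability $m$. By Claim 1, $a_t\notin N$.

*Case 2: $H=H_t\in[-c,0)$.* The number $\mu_0(b)-H$ also has the sign of $b^1-H$. For $a\in O$, every term of

$$U_t(a^H)-U_t(a)=\sum_{\tau<t}\big[s(a^H,a_\tau)-s(a,a_\tau)\big]\big[\mu_0(a_\tau)-H\big]$$

is therefore nonnegative, and the term of the earlier visit is positive. So $a$ is not chosen.

*Case 3: $H_t<-c$.* Compare $a\in O$ with its reflection $a'$ in $\{b^1=-c\}$. By compactness there is $\gamma>0$ such that $s(a',b)-s(a,b)\ge\gamma$ for all $a\in O$ and all $b\in A$ with $b^1\ge-c/2$. Each past act of this kind contributes at least $\gamma|H_t|/2$ to $U_t(a')-U_t(a)$. Any other past act contributes at least $-(1+\max|\mu_0|/c)|H_t|$, and by (2) there are only $o(t)$ of them. Hence $U_t(a')>U_t(a)$ for all large $t$, uniformly in $a\in O$ and $H_t<-c$. This proves the claim.

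Now fix a rule and a tie-breaking procedure. If (2) fails with positive probability in the environment $\mu_0$, we are done.

Otherwise, by Claim 2, almost surely some open ball in $O$ with rational center and radius is never visited. There are countably many such balls, so a fixed one, $O'$, remains unvisited with positive probability. Let

$$\mu_1(b)=\mu_0(b)+K\operatorname{dist}(b,\mathbb R^d\setminus O'),$$

with $K$ so large that $\max\mu_1>0$. The two environments agree outside $O'$. With the same random devices, they generate the same history on the event that $O'$ is never visited. On that event all payoffs are at most $0$, and (2) fails in the environment $\mu_1$. ∎

### 3. Proof of Theorem 3

(i) Consider first a single factor, on $[0,l]$, and a most diverse $\nu$. The following convexity argument is standard; compare Carazzato and Pratelli (2022).

If the least point $c$ of $\operatorname{supp}\nu$ were positive, we would have $P_\nu(0)<P_\nu(c)=\kappa$, contrary to (1). So $0$, and likewise $l$, belongs to the support. On a gap of the support, $P_\nu$ would be strictly convex and equal to $\kappa$ at both ends, again contrary to (1). Hence $\nu$ has full support and $P_\nu$ is constant.

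On the box, let $\nu$ be the product of these measures. It has full support and $P_\nu$ is constant. Consequently, for every probability $\nu'$,

$$I(\nu')=I(\nu)+I(\nu'-\nu).$$

Both assertions follow once we show that $I(m)>0$ for every finite signed measure $m\ne0$.

As in Pólya's criterion, convexity gives

$$\varphi_i(u)=\varphi_i(l_i)+\int_{(0,l_i]}\max\{1-u/r,0\}\,d\pi_i(r)$$

for a nonzero finite nonnegative measure $\pi_i$. Each function $\max\{1-|u|/r,0\}$ is the Fourier transform of a density that is positive almost everywhere. Taking products, we obtain $s(a,b)=\int e^{\mathrm i\langle a-b,\omega\rangle}\,d\sigma(\omega)$, where the finite nonnegative measure $\sigma$ dominates one with an almost everywhere positive density. Hence $I(m)=\int|\hat m|^2\,d\sigma$. This vanishes only if the continuous function $\hat m$ is identically zero, that is, only if $m=0$.

(ii) By (1), it suffices to show that no probability $\nu$ has $P_\nu$ constant on $A$. Suppose that one does. Let $D(u)$ be the gradient of the norm at $u\ne0$, and put

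$$E(a)=\int_{b\ne a}\varphi'(\|a-b\|)D(a-b)\,d\nu(b).$$

For $a\in A$ and $v\in A-a$, the one-sided derivative of $P_\nu$ at $a$ in the direction $v$ is zero. By dominated convergence, this means that

$$\nu(\{a\})\varphi'(0)\|v\|+\langle E(a),v\rangle=0 .$$

The convex set $A-a$ contains two linearly independent vectors, and a strictly convex norm is not affine on the segment joining them. Hence $\nu(\{a\})\varphi'(0)=0$. Since $A-a$ spans $\mathbb R^d$, it follows that $E(a)=0$.

Now use $D(-u)=-D(u)$ and $\langle D(u),u\rangle=\|u\|$. Symmetrizing, as in the classical virial identity, gives

$$0=\int\langle E(a),a\rangle\,d\nu(a)=\frac12\iint\varphi'(\|a-b\|)\,\|a-b\|\,d\nu(a)\,d\nu(b).$$

The integrand is negative off the diagonal, so $\nu$ is a point mass. But then $P_\nu$ is not constant. ∎

## REFERENCES

AGRAWAL, R. (1995). "The Continuum-Armed Bandit Problem," *SIAM J. Control Optim.* **33**, 1926–1951.

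BILYK, D., MATZKE, R. W., AND VLASIUK, O. (2021). "Positive Definiteness and the Stolarsky Invariance Principle," arXiv:2110.04138.

BLACKWELL, D. (1956). "An Analog of the Minimax Theorem for Vector Payoffs," *Pacific J. Math.* **6**, 1–8.

CARAZZATO, D., AND PRATELLI, A. (2022). "On the Existence and Boundedness of Minimizing Measures for a General Form of Non-local Energies," arXiv:2205.09412.

CHEN, Y., WELLING, M., AND SMOLA, A. (2010). "Super-Samples from Kernel Herding," in *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*.

DAJANI, A. (2026). "Maximum Diversity and Support Transitions on Disks and Three-Dimensional Balls," arXiv:2610.38031.

GILBOA, I., AND SCHMEIDLER, D. (1995). "Case-Based Decision Theory," *Q. J. Econ.* **110**, 605–639.

GILBOA, I., AND SCHMEIDLER, D. (1996). "Case-Based Optimization," *Games Econ. Behav.* **15**, 1–26.

GILBOA, I., AND SCHMEIDLER, D. (1997). "Act Similarity in Case-Based Decision Theory," *Econ. Theory* **9**, 47–61.

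GUERDJIKOVA, A. (2008). "Case-Based Learning with Different Similarity Functions," *Games Econ. Behav.* **63**, 107–132.

LEINSTER, T., AND ROFF, E. (2021). "The Maximum Entropy of a Metric Space," *Q. J. Math.* **72**, 1271–1309.

SHEPARD, R. N. (1987). "Toward a Universal Law of Generalization for Psychological Science," *Science* **237**, 1317–1323.
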